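\documentclass{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\AAA}{{\mathcal A}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\CB}{{\mathcal B}}
\newcommand{\WW}{{\mathcal W}}
\newcommand{\YY}{{\mathcal Y}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\textbf{Admissible sets of flat systems with mixed constraints can have robustly infinite topology}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The barrier method constructs the \emph{admissible set} of a constrained control system by integrating extremals backwards from their points of tangency with the constraints. We show that, from dimension five on, the result need not be a finite object, even for generic data. For every controllable linear system with $n\geq 5$ states and $m$ inputs we construct, on a ball, $m+1$ polynomial mixed constraints, affine in the input, such that the admissible set has infinite Betti numbers in degrees $1,\dots,n-3$. The same holds after every small $C^3$ perturbation of the dynamics and of the constraints that keeps them affine in the input. Throughout this open set of problems, the endpoints of barrier trajectories form infinitely many connected components, the Betti numbers of the finite horizon admissible sets grow at least exponentially, and the admissible set jumps at a locally dense set of constraint levels.
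\end{abstract}

\paragraph{Keywords} mixed state and input constraints, barrier, admissible set, viability kernel, flat systems, robust tangency.

\section{Introduction}

The admissible set $\AAA$ of a constrained control system, also called its viability kernel \cite{Aubin}, collects the initial states from which some control satisfies the constraints forever. De Don\'a and L\'evine \cite{DL} proposed to compute it through its \emph{barrier}, the part of its boundary interior to the constraint set. One solves an \emph{ultimate tangentiality} equation on the boundary of the constraint set, and integrates extremals backwards from the solutions. Esterhuizen and L\'evine \cite{EL} carried this programme over to mixed constraints. One of their motivations is that the constraints of a flat system become mixed in flat coordinates. The simplest instance is
\begin{equation}\label{chain}
a(y,\dot y,\dots,y^{(n-1)})\leq y^{(n)}\leq b(y,\dot y,\dots,y^{(n-1)}).
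\end{equation}

In the examples of \cite{EL}, the outcome is a region bounded by a few arcs. It is natural to ask whether this is typical. For a controllable system with generic constraints, is $\AAA$ assembled from finitely many pieces, and does it vary continuously under all small changes of the data?

There are reasons to expect so. On surfaces, Davydov classified the singularities of attainable sets of generic systems and proved their stability. He also showed that, without state constraints, the boundary of a generic attainable set is a H\"older hypersurface in any dimension; see \cite{Dav,DZ}, and \cite{Dav95} for mixed constraints on surfaces. Without inputs, a horseshoe gives a viability kernel with Cantor cross sections, but a controllable input thickens such a set and fills its small gaps. Regularisation by the input is studied for reachable sets in \cite{Lorenz}, and error estimates for viability kernels are obtained in \cite{Rieger} under a shadowing hypothesis.

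We prove that the answer to both questions is negative when $n\geq5$. For every controllable linear system of such a dimension there are polynomial mixed constraints, affine in the input, and a $C^3$ neighbourhood $\WW$ of the resulting problem among input-affine problems, such that \emph{every} problem in $\WW$ has the following properties (Theorem~\ref{main}).
\begin{itemize}
\item The set $\AAA$ is compact and its homology has infinite rank in each degree $1,\dots,n-3$. In particular, it is not homotopy equivalent to a finite polyhedron. The Betti numbers of the admissible sets with horizon $T$ grow at least exponentially with $T$.
\item The ultimate tangentiality equation defines a compact manifold, but those of its solutions which really are endpoints of barrier trajectories form infinitely many components.
\item Tightening one constraint by a small $\delta$ moves $\AAA$ by at least $\delta^\alpha$, where $\alpha<1$. The levels of this constraint at which $\AAA$ jumps are dense in an interval around $0$.
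\end{itemize}
All of this already occurs for \eqref{chain}. To our knowledge, no open set of controllable problems with admissible sets of infinite topological type was known.

In our construction the barrier contains a Lipschitz graph that carries a horseshoe and is therefore rough at every scale. Where it meets a fold of the constraint boundary, the two enclose infinitely many narrow passages, which we call \emph{gates}. The underlying ideas come from smooth dynamics: persistent tangencies \cite{Newhouse}, blenders \cite{BD96,BD12}, and covering properties in spaces of jets or tangent planes \cite{Berger,BR}. The failure of Sard's theorem in low regularity goes back to Whitney \cite{Whitney}. What has to be added here is that the gates exist for every perturbation, that no control can get around them, and that the whole configuration fits in any given controllable linear system.

Section~\ref{sec:setting} fixes the class of problems. Section~\ref{sec:map} constructs the gates for a return map, and Section~\ref{sec:periodic} transfers them to a periodic control system. Section~\ref{sec:linear} realises this system by a linear one with mixed constraints, with the help of Appendix~\ref{app}. The main theorem is stated and proved in Section~\ref{sec:main}. An example and open questions are in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

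\section{Control Systems with Affine Mixed Constraints}\label{sec:setting}

On a closed ball $\Omega\subset\RR^n$, with $u\in\RR^m$, consider
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad g_i(x,u)\leq 0\quad\text{a.e.},\quad i=0,\dots,m.
\end{equation}
We assume:
\begin{description}
\item[(H1)] $f$ and the $g_i$ are affine in $u$, with coefficients in $C^3(\Omega)$.
\item[(H2)] At every $x$, the rows $\partial_ug_1,\dots,\partial_ug_m$ are independent, and $\partial_ug_0=-\sum_{i=1}^m\omega_i(x)\partial_ug_i$ with all $\omega_i(x)>0$.
\item[(H3)] The function $h\triangleq g_0+\sum_{i=1}^m\omega_ig_i$, which does not depend on $u$, is positive on $\partial\Omega$.
\end{description}
We call such a pair $(f,g)$ a \emph{problem}, and measure distances between problems by the $C^3$ norm of the coefficients. Conditions (H2) and (H3) are open. With the new inputs $v_i=-\omega_ig_i$, \eqref{sys} takes the normal form
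\begin{equation}\label{normal}
\dot x=X(x)+\sum_{i=1}^mv_iY_i(x),\qquad v_i\geq0,\qquad \sum_{i=1}^mv_i\leq-h(x),
\end{equation}
and $(X,Y_i,h)$ depends continuously on the problem in the $C^3$ topology. The set of allowed inputs is a simplex, a point or empty, according to the sign of $h$. In the notation of \cite{EL},
\[
G=\{h\leq0\},\qquad G_-=\{h<0\},\qquad G_0=\{h=0\}.
\]
A solution of \eqref{normal} is an \emph{admissible trajectory}; it stays in $G$. An integral curve of $X$ is called \emph{free}. It is admissible as long as it stays in $G$.

\begin{defn}
$\AAA$ (resp.\ $\AAA_T$) is the set of initial points of admissible trajectories defined on $[0,\infty)$ (resp.\ $[0,T]$). For $|c|$ small, $\AAA^c$ is the admissible set obtained when $g_0\leq0$ is replaced by $g_0\leq c$, that is, $h$ by $h-c$. The \emph{barrier} is $\partial\AAA\cap G_-$. The set $\mathcal E$ of \emph{endpoints} consists of the points of $G_0$ reached at a positive time by an admissible trajectory, defined on $[0,\infty)$, which lies in the barrier at all earlier times.
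\end{defn}

Since the data are affine in a bounded control, weak compactness of the controls shows that these admissible sets are compact, and that
\begin{equation}\label{usc}
\AAA^c=\bigcap_{c'>c}\AAA^{c'}.
\end{equation}
At an endpoint, $v$ tends to $0$ by \eqref{normal}. The trajectory is therefore differentiable there, with velocity $X$, and $h$ has a maximum along it. Hence
\begin{equation}\label{tang}
\mathcal E\subset\AAA\cap\mathcal T,\qquad \mathcal T\triangleq\{h=0,\ L_Xh=0\}.
\end{equation}
The equations of $\mathcal T$ are the ultimate tangentiality conditions of \cite{EL}.

From now on $n\geq5$ and $d\triangleq n-3\geq2$.

\section{The Return Map}\label{sec:map}

Points of $\RR^{n-1}$ are written $\zeta=(\theta,\eta,s)\in\RR^d\times\RR\times\RR$. We also use the pairs $z=(\theta,s)$ and $\xi=(\theta,\eta)$, and indicate components of maps by superscripts. We denote by $B(\theta,r)$ a closed ball of $\RR^d$, by $\BB$ the closed unit ball, and by $\CB_r$ the closed ball $\{|z|\leq r\}$. The $C^{1,1}$ norm is the $C^1$ norm plus the Lipschitz constant of the derivative.

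\subsection{Affine Branches}

Put $\delta_0=10^{-3}$ and
\[
\mathcal F\triangleq\{\gamma\in C^{1,1}(\BB):\ |\gamma|\leq1,\ |D\gamma|\leq1,\ \Lip(D\gamma)\leq\delta_0\}.
\]
Fix a finite $\delta_0$-dense subset $\mathcal P$ of $\BB$ and a closed cube in the shell $\{1/2<|\theta|<1\}$. For a large integer $\Lambda\geq10^3$, the points of $(10/\Lambda)\ZZ^d$ in this cube can be listed so that consecutive points are at distance $10/\Lambda$. Their number is of order $\Lambda^d$. Since $d\geq2$, we can fix $\Lambda$ so large that the list contains $2\#\mathcal P$ disjoint strings of $4\Lambda/\delta_0+1$ consecutive points each, and that the balls of radius $4/\Lambda$ around these points lie in the shell.

Assign two strings to each $p\in\mathcal P$, and call the points of all the strings $\theta_1,\dots,\theta_N$. If $\theta_i$ has position $l\in\{0,\dots,4\Lambda/\delta_0\}$ in a string assigned to $p$, set
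\[
\ell_i(\theta)\triangleq p\cdot\theta-2+l\delta_0/\Lambda .
\]
Add a point $\theta_0$ with $|\theta_0|=20$, and set $\ell_0=0$.

\begin{lem}\label{cover}
For each $\gamma\in\mathcal F$ there are two indices $i\geq1$ for which the function
\[
\hat\gamma(\theta)=4\Lambda\,(\gamma-\ell_i)(\theta_i+\theta/\Lambda),\qquad|\theta|\leq2,
\]
satisfies $|\hat\gamma|\leq1/2$, $|D\hat\gamma|\leq1/2$ and $\Lip(D\hat\gamma)\leq\delta_0/2$.
\end{lem}
\begin{proof}
Take $p\in\mathcal P$ within $\delta_0$ of $D\gamma(0)$, so that $|D\gamma-p|\leq2\delta_0$ on $\BB$. Along either string of $p$, the numbers $(\gamma-\ell_i)(\theta_i)$ start nonnegative, end nonpositive, and change by at most $21\delta_0/\Lambda$ at each step. One of them thus has modulus at most $21\delta_0/\Lambda$. For that index, $|D\hat\gamma|\leq8\delta_0$, $|\hat\gamma|\leq100\delta_0$ and $\Lip(D\hat\gamma)\leq4\delta_0/\Lambda$.
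\end{proof}

Choose distinct $s_0,\dots,s_N\in(-1/2,1/2)$. For $0<\sigma<1/4$, define the disjoint sets $Q_i\triangleq B(\theta_i,4/\Lambda)\times[-2,2]$ in $z$-space, and the \emph{branches}
\[
P_i(\theta,\eta,s)\triangleq\big(\Lambda(\theta-\theta_i),\ 4\Lambda(\eta-\ell_i(\theta)),\ s_i+\sigma s\big),\qquad i=0,\dots,N.
\]
The next lemma removes the variable $s$ from a perturbation of the branches. Like Lemma~\ref{graph} below, it is a graph transform argument in the style of \cite{HPS}.

\begin{lem}\label{straight}
Let $\sigma$ be small enough. Suppose that a map $P$ is $\ee$-close to $P_i$ in $C^3(\{z\in Q_i,\ |\eta|\leq5\})$ for every $i$, with $\ee$ small. Then there are a diffeomorphism $\Pi$ of $\RR^{d+1}\times[-1,1]$ preserving $s$, and maps $\bar P_i$ on $B(\theta_i,2/\Lambda)\times[-2,2]$, such that $\Pi-\mathrm{id}$ and $\bar P_i-P_i^\xi$ are $O(\ee)$ in $C^{1,1}$, and
\begin{equation}\label{leaves}
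P\big(\Pi(\{\xi\}\times[-1,1])\big)\subset\Pi\big(\{\bar P_i(\xi)\}\times[-1,1]\big).
\end{equation}
\end{lem}
\begin{proof}
Let $\chi_i(\xi)$ be a smooth function equal to $1$ on $B(\theta_i,3/\Lambda)\times[-3,3]$ and supported in $B(\theta_i,4/\Lambda)\times[-4,4]$. For $e:\RR^{d+1}\times[-1,1]\to\RR^{d+1}$ with $\|e\|_{C^2}\leq1$, put
\[
\mathcal Se\triangleq\sum_i\chi_i\,\big(\partial_\xi P^\xi-(e\circ P)\,\partial_\xi P^s\big)^{-1}\big((e\circ P)\,\partial_sP^s-\partial_sP^\xi\big).
\]
Where $\chi_i=1$, $DP$ maps the vector $(\mathcal Se,1)$ to a multiple of $(e\circ P,1)$. On the support of $\chi_i$, and in $C^2$ norm, $\partial_\xi P^\xi$ is within $O(\ee)$ of a fixed invertible matrix, while $\partial_\xi P^s$, $\partial_sP^\xi$ and $\partial_sP^s-\sigma$ are $O(\ee)$. Thus, with $C$ independent of $\sigma$,
\[
\|\mathcal Se\|_{C^2}\leq C(\sigma\|e\|_{C^2}+\ee),\qquad\|\mathcal Se-\mathcal Se'\|_{C^0}\leq C(\sigma+\ee)\|e-e'\|_{C^0}.
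\]
If $C\sigma\leq1/4$ and $\ee$ is small, the iterates $\mathcal S^l0$ have $C^2$ norm at most $2C\ee$ and converge uniformly. Their limit $e$ is a fixed point, and is $O(\ee)$ in $C^{1,1}$.

Let $s\mapsto\Pi(\xi,s)$ be the integral curve of $(e,1)$ through $(\xi,0)$. Then $\Pi$ and $\Pi^{-1}$ are $O(\ee)$-close to the identity in $C^{1,1}$. If $\xi\in B(\theta_i,2/\Lambda)\times[-2,2]$, this curve stays in $\{\chi_i=1\}$. Its image under $P$ is tangent to $(e,1)$, so $(\Pi^{-1})^\xi$ is constant on the image. Take $\bar P_i(\xi)$ to be this constant, namely $(\Pi^{-1})^\xi(P(\xi,0))$.
\end{proof}

\subsection{The Invariant Graph}

Fix $\sigma$ as in Lemma~\ref{straight}, small enough for the sets $P_i^z(Q_i)$ to be disjoint. There is a diffeomorphism $\Psi$ of $z$-space, joined to the identity by a compactly supported isotopy, such that
\[
\Psi=P_i^z\ \text{ on }Q_i\quad(0\leq i\leq N),\qquad\Psi(\CB_{30})\subset\CB_{10}.
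\]
Indeed, first apply $z\mapsto z/4$ on $\CB_{30}$. Then use the disc theorem \cite[Chapter 8]{Hirsch}, in the interior of $\CB_{10}$, to carry the disjoint convex bodies $Q_i/4$ onto the $P_i^z(Q_i)$ by the required orientation preserving affine maps.

Choose $d$ disjoint open balls in $\{|\theta|<1/2\}$. In the $j$-th one, choose a round sphere $\Sigma_j$ of dimension $j-1$ and a flat closed disc $D_j$ of dimension $d-j+1$, which meet only at the centre $\theta_j^*$ of $D_j$, transversally. Thus $\Sigma_1$ is a pair of points and $D_1$ is a ball around one of them. Choose smooth functions $M(z)$ and $E(z)$ such that
\begin{itemize}
\item $M\geq\max(4\Lambda,2\|D\Psi\|)$ and $|E|\leq3$ everywhere;
\item $M=4\Lambda$ and $E=\ell_i(\theta)$ on $Q_i$;
\item $E=3$ near each $\Sigma_j\times[-1,1]$, and $E=-3$ near each $\partial D_j\times[-1,1]$.
\end{itemize}
The map
\[
P_*(z,\eta)\triangleq\big(\Psi(z),\ M(z)(\eta-E(z))\big)
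\]
coincides with $P_i$ over $Q_i$. In the rest of this section, $P$ is any map that is $\ee$-close to $P_*$ in $C^3(\mathcal R)$, where $\mathcal R\triangleq\{z\in\CB_{30},\ |\eta|\leq5\}$, and $\ee$ is small. In particular $P^z(\mathcal R)\subset\CB_{11}$. Implied constants depend only on the objects fixed so far.

\begin{lem}\label{graph}
There are a constant $L_0$, independent of $P$, and an $L_0$-Lipschitz function $w:\CB_{30}\to[-4,4]$ with $|w-E|\leq2/\Lambda$, such that $\beta(\zeta)\triangleq\eta-w(z)$ satisfies
\begin{equation}\label{mult}
\beta\circ P=\mu\,\beta\quad\text{on }\mathcal R,\qquad\tfrac34M\leq\mu\leq\tfrac54M .
\end{equation}
\end{lem}
\begin{proof}
Let $L_0=4\max_{\CB_{30}}(|DE|+4|D(1/M)|)$. For an $L_0$-Lipschitz $w$ with $|w|\leq4$, the function $(P^\eta-w\circ P^z)/M$ differs from
\[
\eta-E(z)-w(P^z(z,\eta))/M(z)
\]
by $O(\ee)$ in $C^1$. Its difference quotients in $\eta$ are $1+O(\ee)$, and its Lipschitz constant in $z$ is at most $L_0/4+L_0/2+O(\ee)$. Its zero set is therefore the graph of an $L_0$-Lipschitz function $w'$, with $|w'-E|\leq1/\Lambda+O(\ee)$. The map $w\mapsto w'$ is a contraction for the uniform norm. At its fixed point, the estimate on difference quotients gives \eqref{mult}.
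\end{proof}

\subsection{Gates}

Let $\Gamma\triangleq\{z\in Q_0,\ |\eta|\leq1\}$, and let $\hat h$ be any function that is $\ee$-close to $s^2-\eta$ in $C^2(\Gamma)$. We study the region $\{\hat h\leq0,\ \beta\leq0\}$. We shall need the compact set
\[
\YY\triangleq\{z\in Q_0,\ |s|\leq1/20,\ |\eta|\leq2/\Lambda\}.
\]

\begin{pr}\label{gates}
There is $\ee_0>0$ such that, for $\ee\leq\ee_0$, Lemmas~\ref{straight} and~\ref{graph} apply and the following holds. For every $k\geq1$ there are $2^{k-1}$ embeddings $J:\BB\to B(\theta_0,2/\Lambda)$ of class $C^1$, called cells of generation $k$, with the following properties. Put
\[
O_{J,j}\triangleq\Pi\big(J(D_j)\times[-\tfrac12,\tfrac12]\times[-1,1]\big),\qquad 1\leq j\leq d.
\]
\begin{itemize}
\item[(a)] The sets $J(\{|\theta|<1/2\})$, over all generations, are pairwise disjoint, and
\[
(2\Lambda)^{-k}|\theta-\theta'|\leq|J\theta-J\theta'|\leq(2/\Lambda)^k|\theta-\theta'|.
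\]
\item[(b)] There is a continuous map $\zeta_J:\BB\to\YY\cap\{\beta=0\}$, of the form $\zeta_J(\theta)=\Pi(J\theta,\eta_J(\theta),s_J(\theta))$ with $|\eta_J|,|s_J|\leq1/20$, such that $\hat h\circ\zeta_J$ is negative on each $\Sigma_j$ and positive on each $\partial D_j$. The diameter of $\zeta_J(\BB)$ tends to $0$ as $k\to\infty$, uniformly in $J$.
\item[(c)] At each point of the boundary sphere of the disc $O_{J,j}$, either $\hat h>0$ or $\beta\geq(5\Lambda)^{-k}$.
\item[(d)] On $O_{J,j}\cap\{\beta\leq0\}$, we have $\hat h\geq-24(3\Lambda)^{-k}$.
\end{itemize}
\end{pr}
\begin{proof}
\emph{Step 1: the lower envelope.} On $B(\theta_0,2/\Lambda)\times[-\frac12,\frac12]\times[-1,1]$, the function $\tilde h=\hat h\circ\Pi$ equals $s^2-\eta+O(\ee)$ in $C^{1,1}$. It has a unique minimiser $s_*(\xi)$ in $s$, whose size and Lipschitz constant are $O(\ee)$. The minimum has differential $\partial_\xi\tilde h(\xi,s_*(\xi))$, so it equals $-\eta+O(\ee)$ in $C^{1,1}$. Its zero set is the graph of a function $\gamma_0(\theta)$ that is $O(\ee)$ in $C^{1,1}$. The difference quotients in $\eta$ of $-\tilde h$ and of $\beta\circ\Pi$ lie in $[1/2,2]$. In particular,
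\begin{equation}\label{env}
\tilde h(\theta,\eta,s)\leq0\quad\Longrightarrow\quad\eta\geq\gamma_0(\theta)\ \text{ and }\ \tilde h(\theta,\eta,s)\geq-2(\eta-\gamma_0(\theta)).
\end{equation}

\emph{Step 2: the cells.} Let $(\gamma,i)$ be either $(\gamma_0,0)$, or an element of $\mathcal F$ together with one of the two indices given by Lemma~\ref{cover}. In both cases $\hat\gamma$ satisfies the bounds of that lemma. The map
\[
\theta\mapsto\bar P_i\big(\theta_i+\theta/\Lambda,\ \gamma(\theta_i+\theta/\Lambda)\big),\qquad|\theta|\leq2,
\]
is $O(\ee)$-close to $(\theta,\hat\gamma(\theta))$ in $C^{1,1}$, uniformly in $\gamma$. Inverting its first component over $\BB$ gives an embedding $\iota:\BB\to B(\theta_i,2/\Lambda)$ and a function $\gamma'$ such that
\[
\bar P_i\big(\iota\theta,\gamma(\iota\theta)\big)=(\theta,\gamma'(\theta)),\qquad\theta\in\BB.
\]
The map $\iota$ multiplies distances by a factor between $1/(2\Lambda)$ and $2/\Lambda$. The bounds on $\hat\gamma$ deteriorate only by $O(\ee)$, so $\gamma'\in\mathcal F$.

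The pair $(\gamma_0,0)$ yields the cell $J=\iota$ of generation $1$, with the function $\gamma_J=\gamma'$. Given $J$ and $\gamma_J$, the two indices for $\gamma_J$ yield two cells $J\circ\iota$ of the next generation, each with its function $\gamma'$. Their images are disjoint and lie in $J(\{|\theta|>1/2\})$. This proves (a).

\emph{Step 3: the sign of $\beta$.} For $J$ of generation $k$, put $\zeta^-(\theta,s)=\Pi(J\theta,\gamma_0(J\theta),s)$. By \eqref{leaves}, the points $P^l\zeta^-$ with $0\leq l<k$ lie in $\mathcal R$ over the sets $Q_i$, and
\[
P^k\zeta^-=\Pi(\theta,\gamma_J(\theta),s')
\]
for some $|s'|\leq1$. At this last point $|\beta|\leq6$. By the choice of $E$, we have $\beta\leq-1$ there if $\theta\in\Sigma_j$, and $\beta\geq1$ if $\theta\in\partial D_j$. Over the $Q_i$, \eqref{mult} gives $3\Lambda\leq\mu\leq5\Lambda$. Hence, for all $|s|\leq1$,
\begin{equation}\label{sign}
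\begin{gathered}
|\beta(\zeta^-)|\leq6(3\Lambda)^{-k},\\
\beta(\zeta^-)<0\ \text{ if }\theta\in\Sigma_j,\qquad\beta(\zeta^-)\geq(5\Lambda)^{-k}\ \text{ if }\theta\in\partial D_j.
\end{gathered}
\end{equation}

\emph{Step 4: conclusion.} Put $s_J(\theta)=s_*(J\theta,\gamma_0(J\theta))$, and let $\eta_J(\theta)$ be the unique value for which $\beta(\zeta_J(\theta))=0$. By \eqref{sign}, the difference $\eta_J-\gamma_0\circ J$ has modulus at most $12(3\Lambda)^{-k}$, is positive on $\Sigma_j$, and is negative on $\partial D_j$. Now $\tilde h(J\theta,\cdot,s_J(\theta))$ is decreasing and vanishes at $\gamma_0(J\theta)$, which gives the signs in (b). The statement on diameters follows from (a). Finally $\zeta_J\in\YY$, because $|w|\leq2/\Lambda$ on $Q_0$.

Let $\zeta=\Pi(J\theta,\eta,s)\in O_{J,j}$ satisfy $\hat h(\zeta)\leq0$. Then $|s|<1$ and, by \eqref{env}, $\eta\geq\gamma_0(J\theta)>-1/2$. Moreover,
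\[
\beta(\zeta)\geq\beta(\zeta^-(\theta,s))+\tfrac12\big(\eta-\gamma_0(J\theta)\big).
\]
If $\zeta$ is on the boundary sphere, then $\eta=1/2$ or $\theta\in\partial D_j$, and \eqref{sign} gives (c). If $\beta(\zeta)\leq0$, then $\eta-\gamma_0(J\theta)\leq12(3\Lambda)^{-k}$, and \eqref{env} gives (d).
\end{proof}

\section{The Barrier of a Periodic System}\label{sec:periodic}

\subsection{The Model}

We now work on $(\RR/\ZZ)\times\RR^{n-1}$, with coordinates $(t,\zeta)$. Let $Z(t,z)$ be a smooth $1$-periodic vector field with a complete flow $\psi_t$, starting at time $0$, such that
\begin{equation}\label{Z}
\|\psi_1-\Psi\|_{C^3(\CB_{30})}<\ee_0/2.
\end{equation}
A particular $Z$ is chosen in Section~\ref{sec:linear}. Let $\chi\geq0$ be smooth, supported in $(1/3,2/3)$, with integral $1$. Define the $1$-periodic function $K$ by
\[
K(t,\psi_t(z),\eta)=\chi(t)\log M(z)\,\Big(\eta-\frac{M(z)E(z)}{M(z)-1}\Big),\qquad0\leq t\leq1.
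\]
The \emph{model} is the system \eqref{normal} given by
\begin{equation}\label{model}
\dot t=1,\qquad\dot z=Z(t,z),\qquad\dot\eta=K(t,z,\eta)+\sum_iv_i,
\end{equation}
and by a function $h^0$ chosen below. Let $\Phi^0_t$ be its free flow in $\zeta$. Then
\[
\Phi^0_1(z,\eta)=\big(\psi_1(z),\ M(z)(\eta-E(z))\big).
\]
Along free trajectories, $\eta$ is monotone for $0\leq t\leq1$ and constant for $|t|\leq1/4$. Define
\begin{align*}
\mathcal K_1&=\{(t,\psi_t(z),\eta):\ 0\leq t\leq1,\ z\in\CB_{11},\ |\eta|\leq5\},\\
\mathcal K_2&=\{(t,\Phi^0_t\zeta):\ 1/10\leq t\leq1,\ \zeta\in\YY\}.
\end{align*}
We choose a smooth $h^0$, negative on $\mathcal K_1\cup\mathcal K_2$ and equal to $1$ outside a compact subset of $\{|\eta|<9\}$, such that
\begin{equation}\label{fold}
h^0(t,\Phi^0_t\zeta)=s^2-\eta-t^2\qquad\text{for }|t|\leq1/4,\ \zeta\in\Gamma.
\end{equation}
These requirements are compatible. All the sets concerned lie in $\{|\eta|\leq8\}$. Since $Q_0$ misses $\CB_{11}$ and $\psi_1(\CB_{30})\subset\CB_{11}$, the region in \eqref{fold} misses $\mathcal K_1$ and meets $\mathcal K_2$ only for $1/10\leq t\leq1/4$. There, $s^2-\eta-t^2\leq\frac1{400}+\frac1{500}-\frac1{100}<0$.

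\subsection{Perturbations}

Let $\mathcal N$ be a compact neighbourhood of the closure of $\{h^0\neq1\}$. Let $(X,Y_i,h)$ belong to an open neighbourhood $\mathcal U$ of the model in $C^3(\mathcal N)$, which is shrunk finitely many times in this subsection. We glue these data to the model by a fixed cut-off function equal to $1$ on $\{h^0\leq1/2\}$. They are then defined everywhere, and the admissible trajectories are unchanged.

Admissible controls are uniformly bounded, so $1/2\leq\dot t\leq2$ along admissible trajectories. With $t$ as independent variable, the velocity in $\RR^{n-1}$ is $\hat X+\sum\hat v_i\hat Y_i$, where
\[
\hat X=X^\zeta/X^t,\qquad\hat Y_i=Y_i^\zeta-Y_i^t\hat X,\qquad\hat v_i=v_i/\dot t\geq0.
\]
Let $\Phi_t$ be the flow of $\hat X$ from time $0$, and $P=\Phi_1$. We write
\[
[t,\zeta]\triangleq(t\bmod1,\Phi_t\zeta),\qquad\text{so that }[t+1,\zeta]=[t,P\zeta].
\]
Free trajectories are the curves $t\mapsto[t,\zeta]$. An admissible trajectory has the form $[t,\zeta(t)]$, with $\zeta'=\sum\hat v_i(D\Phi_t)^{-1}\hat Y_i$. For the model, the vectors $(D\Phi_t)^{-1}\hat Y_i$ are positive multiples of $\partial/\partial\eta$. For $-1/4\leq t\leq1$, $\zeta(t)$ stays in a fixed compact set. So, for $\mathcal U$ small and $t$ in this range,
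\begin{equation}\label{cone}
|\zeta'|\leq C_1,\qquad|z'|\leq1/2,\qquad L_0|z'|\leq\eta',
\end{equation}
where $C_1$ does not depend on $\mathcal U$.

The function $h([t,\zeta])$ is $C^3$-close to $s^2-\eta-t^2$ on $[-1/4,1/4]\times\Gamma$. Its only critical point in $t$ is a maximum, at $t=\tau(\zeta)$, and $\tau$ is $C^2$-small. We require $|\tau|<1/20$ and $|D\tau|\leq1/(2+2C_1)$. Put
\[
\hat h(\zeta)\triangleq h([\tau(\zeta),\zeta]),\qquad S\triangleq\{[\tau(\zeta),\zeta]:\zeta\in\Gamma\}.
\]
In this region, $L_Xh$ vanishes exactly on the hypersurface $S$. By \eqref{Z}, for $\mathcal U$ small, $P$ and $\hat h$ satisfy the hypotheses of Proposition~\ref{gates}. We use its notation, and we also require $h([-1/10,\zeta])<0$ for $\zeta\in\YY$.

The next lemma shows that the graph $\{\beta=0\}$ is semipermeable and cannot be bypassed.

\begin{lem}\label{barrier}
Let $\mathcal U$ be small enough.
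\begin{itemize}
\item[(a)] If $\zeta\in\Gamma$, $|t|\leq1/4$ and $\beta(\zeta)\geq(5\Lambda)^{-k}$, then $[t,\zeta]\notin\AAA_T$ for $T\geq7k$. In particular, $\beta(\zeta)>0$ implies $[t,\zeta]\notin\AAA$.
\item[(b)] If $\zeta\in\YY$ and $\beta(\zeta)=0$, then $[t,\zeta]\in\AAA$ for all $t\geq1/10$. If moreover $\hat h(\zeta)\leq0$, this holds for all $t\geq-1/4$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Follow an admissible trajectory from this point up to $t=1$. By \eqref{cone}, $z(t)$ stays in $\CB_{22}$ and $\beta(\zeta(t))$ does not decrease. At $t=1$ the state $(0,P\zeta(1))$ is in $G$, so $|P^\eta(\zeta(1))|<9$. Comparing $P$ with $\Phi_1^0$ gives $|M(\eta-E)|<10$ at $\zeta(1)$, so $\zeta(1)\in\mathcal R$. By \eqref{mult}, we have $\beta(P\zeta(1))\geq3\Lambda\beta(\zeta)$. Also $P^z(\zeta(1))\in\CB_{11}$, so the argument can be repeated from $[0,P\zeta(1)]$.

At each return, $\beta\leq13$. Since $(3\Lambda)^{2k+1}(5\Lambda)^{-k}>13$, the trajectory cannot make $2k+1$ returns. These would take a time at most $2(2k+5/4)\leq7k$.

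(b) For $1/10\leq t\leq1$, the point $[t,\zeta]$ is close to $\mathcal K_2$, so $h<0$ there. By \eqref{mult}, all the points $P^l\zeta$, $l\geq1$, lie on the graph of $w$ over $\CB_{11}$. The free trajectory of the model from such a point starts with $|\eta|\leq4$ and ends, at $t=1$, with $|\eta|\leq5$. As $\eta$ is monotone, it lies in $\mathcal K_1$. The perturbed free trajectory is uniformly close to it, so $h<0$ along it too. Finally, for $|t|\leq1/4$, we have $h([t,\zeta])\leq\hat h(\zeta)$.
\end{proof}

\begin{defn}
For a cell $J$ and $1\leq j\leq d$, we set $S_{J,j}\triangleq\{[\tau(\zeta),\zeta]:\zeta\in O_{J,j}\}$. This is a disc of dimension $n-j$ contained in $S$. The set $\AAA\cap S_{J,1}$ is the \emph{gate} of $J$.
\end{defn}

Proposition~\ref{gates}(c), (d) and Lemma~\ref{barrier}(a) give at once:

\begin{cor}\label{discs}
If $J$ has generation $k$, then $\partial S_{J,j}\cap\AAA_T=\emptyset$ for $T\geq7k$, and $S_{J,j}\cap\AAA^{-\delta}=\emptyset$ for $\delta>24(3\Lambda)^{-k}$.
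\end{cor}

\section{Realisation by a Linear System}\label{sec:linear}

Let $(\mathsf A,\mathsf B)$ be a controllable pair, with $\mathsf B$ of size $n\times m$.

\begin{pr}\label{realise}
For a suitable $Z$ satisfying \eqref{Z}, there are a ball $\Omega$, a smooth embedding of a neighbourhood of $\mathcal N$ into its interior, and a smooth problem on $\Omega$ with the following properties: $f=\mathsf Ax+\mathsf Bu$, the rows $\partial_ug_i$ are constant, $h=1$ outside the image of $\mathcal N$, and the normal form, read in $\mathcal N$, belongs to $\mathcal U$.
\end{pr}
\begin{proof}
By Heymann's lemma \cite{Heymann}, a controllable pair becomes controllable from a single input direction after a linear feedback. So, after a linear change of $x$ and an invertible linear feedback, we may assume that
\[
\dot x=(x_2,\dots,x_n,u_1)+\sum_{i\geq2}u_ib_i
\]
with constant vectors $b_i$. Write $q=(x_1,\dots,x_{n-1})$.

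Choose a smooth $1$-periodic function $\bar y$, equal to $t$ near an interval $[0,t_*]$, such that $(\bar y,\dot{\bar y})$ describes an embedded circle. One may rescale a periodic solution of $\ddot y=-\varphi(y)$, where the restoring force $\varphi$ vanishes on an interval. The curve $\bar q=(\bar y,\dots,\bar y^{(n-2)})$ is then an embedded circle. Choose a smooth $a_*(q)$ with $a_*(\bar q)=\bar y^{(n-1)}$, vanishing near $\bar q([0,t_*])$. Thus $\bar q$ is a periodic orbit of the field $(x_2,\dots,x_{n-1},a_*(q))$.

Let the columns of a $1$-periodic matrix $\mathsf R(t)$ complete $\dot{\bar q}(t)$ to a basis, and be the last $n-2$ coordinate vectors for $t\in[0,t_*]$. Introduce coordinates by
\[
q=\bar q(t)+\rho\,\mathsf R(t)z .
\]
As $\rho\to0$, these cover any given compact set of pairs $(t,z)$. The field converges, with all derivatives on compact sets, to its linearisation $(1,\mathsf C(t)z)$. On $[0,t_*]$, $\mathsf C$ is the shift matrix $\mathsf N$ of Appendix~\ref{app}. Let $\mathsf L$ be the transition matrix of $\mathsf C$ from $t_*$ to $1$, and take $\nu$ and $\mathsf D$ from Lemma~\ref{steer}, with $\ee=\ee_0/2$. Put $a_\rho=a_*+\rho\nu(t,z)$, extending the second term by zero. The field $(x_2,\dots,x_{n-1},a_\rho(q))$ then converges to
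\[
\big(1,\ \mathsf C(t)z+\nu(t,z)e_{n-2}\big).
\]
After $z$ is replaced by $\mathsf Dz$, this limit is a complete field $(1,Z)$ satisfying \eqref{Z}. This fixes the model, $\mathcal N$ and $\mathcal U$.

Define the last coordinate $\eta$ and the inputs $v_i$ by
\begin{gather*}
x_n=a_\rho(q)+\epsilon_1\eta,\qquad u_i=\epsilon_2v_i\quad(i\geq2),\\
u_1=Da_\rho(q)\cdot(x_2,\dots,x_n)+\epsilon_1\Big(K(t,z,\eta)+\sum_{i\geq1}v_i\Big).
\end{gather*}
Then
\begin{align*}
\dot q&=(x_2,\dots,x_{n-1},a_\rho(q)+\epsilon_1\eta)+O(\epsilon_2|v|),\\
\dot\eta&=K+\sum_iv_i+O(\epsilon_2|v|/\epsilon_1),
\end{align*}
where the error terms are linear in $v$ and the estimates hold with derivatives. Choose $\rho$, then $\epsilon_1$, then $\epsilon_2$, small and positive. With $h=h^0$, the system is then in $\mathcal U$. Extend $K$ smoothly and $h$ by $1$ from the image of $\mathcal N$ to a large ball $\Omega$. Set $g_i=-v_i(x,u)$ for $i\geq1$, and $g_0=h+\sum v_i$.
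\end{proof}

From now on we identify $\mathcal N$ with its image. Every problem close to that of Proposition~\ref{realise} has $G\subset\mathcal N$ and a normal form in $\mathcal U$. Controllability now joins the gates upstream.

\begin{lem}\label{cap}
For every problem close enough to that of Proposition~\ref{realise}, each point of the compact set $\{[-1/10,\zeta]:\zeta\in\YY\}$ has a neighbourhood $O$ with the following property. There is a family of admissible arcs, depending continuously on $x'\in O$, which all start from the same point, end at $x'$, and lie in $\{-1/5<t<-1/20\}$.
\end{lem}
\begin{proof}
The compact set lies in $G_-$. From each of its points, integrate backwards with the feedback $v_i=-h/(2m)$ during a time $T_0$. For $T_0$ small, and uniformly for all problems near the linear one, these arcs stay in $G_-\cap\{-1/5<t<-1/20\}$. They satisfy all the constraints strictly.

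By controllability, there are smooth controls $\phi_1,\dots,\phi_n$ on $[0,T_0]$ that steer the linear system from $0$ to the vectors of a basis. Keep the initial point of one of the arcs fixed, and add $\sum\lambda_l\phi_l$ to its open loop control $u$. The differential at $\lambda=0$ of the final point is invertible for the linear system, hence for all $f$ close enough to it in $C^1$. The constraints remain strict for small $\lambda$, and the inverse function theorem gives the family.
\end{proof}

\section{The Admissible Set}\label{sec:main}

Here is the main result. We write $H_j$ for singular homology with integer coefficients and $d_H$ for the Hausdorff distance.

\begin{thm}\label{main}
Let $n\geq5$, $m\geq1$, and let $\dot x=\mathsf Ax+\mathsf Bu$ be a controllable system with $n$ states and $m$ inputs. There are a ball $\Omega$, constants $\kappa>0$ and $\alpha\in(0,1)$, and a $C^3$-open set $\WW$ of problems satisfying (H1)--(H3), with the following properties. The set $\WW$ contains a problem with $f=\mathsf Ax+\mathsf Bu$, polynomial $g_i$ and constant $\partial_ug_i$. For every problem in $\WW$:
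\begin{itemize}
\item[(i)] For $1\leq j\leq n-3$, the group $H_j(\AAA)$ has infinite rank. For all large $T$, the map $H_j(\AAA)\to H_j(\AAA_T)$ induced by inclusion has rank at least $e^{\kappa T}$.
\item[(ii)] $G_0$ is a compact $C^3$ hypersurface and $\mathcal T$ is a compact $C^2$ manifold, but $\mathcal E$ has infinitely many connected components.
\item[(iii)] $d_H(\AAA,\AAA^{-\delta})\geq\delta^\alpha$ for all small $\delta>0$.
\item[(iv)] The map $c\mapsto\AAA^c$ is discontinuous for $d_H$ at a dense subset of an interval around $0$.
\end{itemize}
\end{thm}
\begin{proof}
Start in a neighbourhood of the problem of Proposition~\ref{realise} in which Section~\ref{sec:periodic} and Lemma~\ref{cap} apply. Since $X$ does not vanish on $\mathcal N$, Thom's transversality theorem allows us to perturb $h$ so that $0$ is a regular value of $(h,L_Xh)$. It is then also a regular value of $h$. This condition is open. Next, approximate the terms $g_i(x,0)$ by polynomials in $C^3(\Omega)$. Let $\WW$ be a small neighbourhood of the resulting problem, and fix a problem in $\WW$.

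\smallskip
\emph{Proof of (i).} Fix $j$, and let $\Delta_j\subset\BB$ be the flat $j$-ball bounded by $\Sigma_j$. For a cell $J$, Proposition~\ref{gates}(b) and Lemma~\ref{barrier}(b) show that $\AAA$ contains the cylinder
\[
\{[t,\zeta_J(\theta)]:\ |t|\leq1/10,\ \theta\in\Sigma_j\}
\]
and the ball $\{[1/10,\zeta_J(\theta)]:\theta\in\Delta_j\}$, which closes one end. The diameter of the other end tends to $0$ with the generation $k$. By Lebesgue's covering lemma, there is $k_0$ such that for $k\geq k_0$ this end lies in a single neighbourhood $O$ of Lemma~\ref{cap}. The arcs given by that lemma form a cone over it. They lead to admissible points, so the cone lies in $\AAA$. We obtain a $j$-cycle $C_J$ in $\AAA$.

The discs $S_{J',j}$ lie in $\{|t|<1/20\}$, so only the cylinder can meet them. In the coordinates $(t-\tau(\zeta),\Pi^{-1}\zeta)$,
\[
S_{J',j}=\{0\}\times J'(D_j)\times[-\tfrac12,\tfrac12]\times[-1,1].
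\]
Near $t=\tau(\zeta)$, the cylinder is a graph over $\RR\times J(\Sigma_j)$, with values in the interior of the last two factors. If $J'\neq J$, the two sets are disjoint by Proposition~\ref{gates}(a). If $J'=J$, then $J(\Sigma_j)$ and $J(D_j)$ cross once, transversally. The linking number in $\RR^n$ of $C_J$ with $\partial S_{J',j}$ is therefore $\pm1$ if $J'=J$, and $0$ otherwise.

By Corollary~\ref{discs}, linking with $\partial S_{J',j}$ defines a homomorphism $H_j(\AAA_T)\to\ZZ$ whenever the generation of $J'$ is at most $T/7$. So the cycles $C_J$ with $k_0\leq k\leq T/7$ are independent in $H_j(\AAA_T)$. For large $T$ there are at least $2^{T/8}$ of them. This proves (i).

\smallskip
\emph{Proof of (ii).} The first two statements hold by the choice of $\WW$. The sets $S_{J,1}$ are disjoint closed discs of full dimension in $S$, and their boundaries miss $\AAA$. By \eqref{tang}, $\mathcal E$ is contained in $S$ near these discs. Thus each $\mathcal E\cap S_{J,1}$ is open and closed in $\mathcal E$, and it remains to see that it is not empty.

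By Proposition~\ref{gates}(b) and the intermediate value theorem, there is $\theta\in D_1$ such that $\zeta=\zeta_J(\theta)$ satisfies $\hat h(\zeta)=0$. By Lemma~\ref{barrier}(b), the free trajectory $[t,\zeta]$, $t\geq-1/10$, is admissible. It lies in $G_-$ for $t<\tau(\zeta)$ and reaches $G_0$ at $t=\tau(\zeta)$. Until then it lies in $\partial\AAA$, by Lemma~\ref{barrier}(a), because any small increase of $\eta$ makes $\beta$ positive. Hence $[\tau(\zeta),\zeta]\in\mathcal E\cap S_{J,1}$.

\smallskip
\emph{A crossing property.} By \eqref{cone} and the bound on $D\tau$, the function $t-\tau(\zeta)$ increases along admissible trajectories near $S$, at a rate at least $1/2$ with respect to $t$, while $|\zeta'|\leq C_1$. Hence there is $C_2$ such that:
\begin{itemize}
\item[$(*)$] If $r>0$ is small and $O_{J,1}$ contains the ball of radius $C_2r$ around $\zeta^*$, then every admissible trajectory on $[0,\infty)$ starting within distance $r/C_2$ of $[\tau(\zeta^*)-r,\zeta^*]$ meets $S_{J,1}$.
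\end{itemize}
This applies in particular to the trajectories that are admissible for a level $c\leq0$.

\smallskip
\emph{Proof of (iii).} Given a small $\delta$, let $k$ be the least integer with $24(3\Lambda)^{-k}<\delta$. Take a cell $J$ of generation $k$, and $\zeta^*=\zeta_J(\theta^*_1)$. By Proposition~\ref{gates}(a) and (b), the hypothesis of $(*)$ holds with $r=c_1(2\Lambda)^{-k}$, for a constant $c_1>0$. The point $[\tau(\zeta^*)-r,\zeta^*]$ belongs to $\AAA$ by Lemma~\ref{barrier}(b). By $(*)$ and Corollary~\ref{discs}, its distance from $\AAA^{-\delta}$ is at least $r/C_2$. Since $(3\Lambda)^{-k}\geq\delta/(72\Lambda)$, this gives (iii) for any $\alpha$ with
\[
\frac{\log(2\Lambda)}{\log(3\Lambda)}<\alpha<1.
\]

\smallskip
\emph{Proof of (iv).} For a cell $J$ of large generation $k$, let
\[
c_J\triangleq\inf\{c\leq0:\ \AAA^c\cap S_{J,1}\neq\emptyset\}.
\]
The gate of $J$ is not empty, so $-24(3\Lambda)^{-k}\leq c_J\leq0$ by Corollary~\ref{discs}. By \eqref{usc} and compactness, $\AAA^{c_J}$ contains a point $[\tau(\zeta^*),\zeta^*]$ of $S_{J,1}$, and $\zeta^*$ is interior to $O_{J,1}$. Along the free arc leading to this point, $h\leq\hat h(\zeta^*)\leq c_J$. Hence $[\tau(\zeta^*)-r,\zeta^*]\in\AAA^{c_J}$ for small $r$. By $(*)$, a fixed neighbourhood of such a point misses $\AAA^c$ for every $c<c_J$.

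Thus $c_J$ is a level of discontinuity, and such levels exist in every neighbourhood of $0$. For $|c|$ small, the problem with $g_0-c$ in place of $g_0$ also belongs to $\WW$. So such levels exist in every neighbourhood of $c$.
\end{proof}

\begin{cor}\label{nofinite}
For every problem in $\WW$, the set $\AAA$ is not homotopy equivalent to a finite polyhedron. In particular, it is neither subanalytic nor a manifold with corners. If a set defined by finitely many non-strict polynomial inequalities lies between $\AAA$ and $\AAA_T$, then the sum of their degrees is at least exponential in $T$, for $T$ large.
\end{cor}
\begin{proof}
Compact subanalytic sets and compact manifolds with corners have finite triangulations, hence finitely generated homology. For the last statement, the map in (i) factors through the homology of the intermediate set. By \cite[Theorem 3]{Milnor}, the sum of the Betti numbers of that set is at most $\frac12(2+\mathsf d)(1+\mathsf d)^{n-1}$, where $\mathsf d$ is the sum of the degrees.
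\end{proof}

\begin{rem}
The jumps in (iv) cannot be more numerous. For each $x$ in a countable dense subset of $\Omega$, the function $c\mapsto\mathrm{dist}(x,\AAA^c)$ is monotone. It follows that $c\mapsto\AAA^c$ has at most countably many discontinuities.
\end{rem}

\section{Example: A Constrained Chain of Integrators}\label{sec:example}

Take $m=1$, the system $y^{(n)}=u$, and $x=(y,\dots,y^{(n-1)})$. Up to a positive constant factor, the constraints of Theorem~\ref{main} are $g_1=a(x)-u$ and $g_0=u-b(x)$, which is \eqref{chain}. The field $X$ corresponds to $u=a(x)$, and $G=\{a\leq b\}$.

For each $n\geq5$ there are thus polynomials $a$, $b$ and a ball $\Omega$, with $a>b$ on $\partial\Omega$, such that the following holds for them and for all $C^3$-close pairs of functions. The initial values in $\Omega$ of the solutions of \eqref{chain} that exist for all positive times form a compact set with infinite Betti numbers in degrees $1,\dots,n-3$. For $n=5$, both the first and the second Betti number are infinite.

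The barrier trajectories used in the proof all follow the single feedback $u=a(x)$, and end at nondegenerate tangencies. They therefore meet the piecewise continuity requirement of \cite[Theorem 5.1]{EL}. The difficulty lies in deciding which solutions of the ultimate tangentiality equation are admissible. By Theorem~\ref{main}(ii), the true endpoints cannot be specified as a finite union of connected pieces of $\mathcal T$.

\section{Conclusion}\label{sec:conclusion}

In dimension at least five, controllability, flatness and genericity together do not ensure that the admissible set has finite topological type. Nor is there an open and dense class of problems satisfying (H1)--(H3) on which it depends continuously on the constraints. A finite description of the barrier requires further hypotheses on the dynamics along it.

Two restrictions of the construction lead to open questions. First, Lemma~\ref{cover} needs two expanding directions along the barrier. One contracting direction, the flow direction and the transverse direction bring the total to five, and we do not know what happens for $n=3$ or $n=4$. Second, the barrier is generated by a vertex of the set of allowed inputs, which is why its roughness survives. We do not know whether the phenomenon occurs with several inputs under a single smooth constraint that is strongly convex in $u$.

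\appendix

\section{Realising a diffeomorphism with one input}\label{app}

Let $r=n-2$, let $e_r$ be the last coordinate vector of $\RR^r$, and let $\mathsf Nz=(z_2,\dots,z_r,0)$. The following lemma is in the spirit of the fragmentation arguments of \cite{AC,Turaev}.

\begin{lem}\label{steer}
Let $\det\mathsf L>0$, $t_*>0$ and $\ee>0$. There are an invertible matrix $\mathsf D$ and a smooth function $\nu$, compactly supported in $(0,t_*)\times\RR^r$, such that the flow map $\Theta$, from time $0$ to time $t_*$, of
\begin{equation}\label{closed}
\dot z=\mathsf Nz+\nu(t,z)e_r
\end{equation}
satisfies $\|\mathsf D\mathsf L\,\Theta\,\mathsf D^{-1}-\Psi\|_{C^3(\CB_{30})}<\ee$.
\end{lem}
\begin{proof}
By pole placement, choose a row $\mathsf F$ such that $\mathsf M=\mathsf N+e_r\mathsf F$ has simple eigenvalues in $2\pi\sqrt{-1}\,\ZZ$. Then $e^{\mathsf M}=I$. By controllability, there are $0<t_1<\dots<t_r<1$ for which the vectors $b_l=e^{-t_l\mathsf M}e_r$ form a basis. Let $\pi_l$ be the projection onto the first $l$ vectors of this basis along the others. Call a smooth map $\mathrm{id}+\varphi$ of $\RR^r$ \emph{elementary} if $\sup\|D\varphi\|$ is below a small constant depending only on the basis.

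We first approximate an elementary map, with all derivatives on compact sets, by time-one maps of \eqref{closed}. The maps $R_l=\mathrm{id}+\pi_l\varphi$ are diffeomorphisms, and
\[
\mathrm{id}+\varphi=S_r\circ\dots\circ S_1,\qquad S_l=R_l\circ R_{l-1}^{-1}.
\]
Each $S_l-\mathrm{id}$ is parallel to $b_l$ and has a derivative of norm at most $1/2$. So $\mathrm{id}+\lambda(S_l-\mathrm{id})$, $0\leq\lambda\leq1$, is an isotopy, generated by a field $\nu_l(\lambda,\cdot)b_l$. If $\nu=\mathsf Fz+\tilde\nu$, the variable $\tilde z=e^{-t\mathsf M}z$ satisfies $\dot{\tilde z}=\tilde\nu\,e^{-t\mathsf M}e_r$, and equals $z$ at $t=0$ and $t=1$. Take
\[
\tilde\nu=\epsilon^{-1}\nu_l\big((t-t_l)/\epsilon,\tilde z\big)\quad\text{on }[t_l,t_l+\epsilon],
\]
and $\tilde\nu=0$ elsewhere. After rescaling time on the $l$-th interval, the field converges to $\nu_lb_l$ as $\epsilon\to0$. The time-one map therefore converges to $\mathrm{id}+\varphi$.

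Consequently, a composition of at most $\mathsf q$ elementary maps can be approximated by time-$\mathsf q$ maps of \eqref{closed}. We may cut $\nu$ off outside a ball containing the trajectories from $\CB_{30}$, and on short time intervals around its discontinuities and the two ends. This makes $\nu$ smooth and compactly supported, and changes the flow map arbitrarily little in $C^3(\CB_{30})$.

Put $\lambda=\mathsf q/t_*$ and $\mathsf D=\mathrm{diag}(\lambda^{-1},\dots,\lambda^{-r})$. The change of variables $(t,z)\mapsto(\lambda t,\mathsf Dz)$ preserves the form of \eqref{closed} and maps $[0,t_*]$ to $[0,\mathsf q]$. So $\mathsf D\Theta\mathsf D^{-1}$ can approximate any composition of at most $\mathsf q$ elementary maps. It remains to check that $\mathsf D\mathsf L^{-1}\mathsf D^{-1}\circ\Psi$ is such a composition when $\mathsf q$ is large. Subdividing an isotopy writes $\Psi$ as a composition of a fixed number of elementary maps. The same is true of $\mathsf L^{-1}$, since the matrices of positive determinant form a connected group. Each of $\mathsf D^{\pm1}$ is a product of $O(\log\mathsf q)$ elementary diagonal matrices. The total is $O(\log\mathsf q)$, which is less than $\mathsf q$ for large $\mathsf q$.
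\end{proof}

\begin{thebibliography}{99}

\bibitem{AC}
{\sc A.~A. Agrachev and M.~Caponigro}, {\em Controllability on the group of diffeomorphisms}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 26 (2009), pp.~2503--2509.

\bibitem{Aubin}
{\sc J.-P. Aubin}, {\em Viability Theory}, Birkh\"auser, 1991.

\bibitem{BR}
{\sc P.~G. Barrientos and A.~Raibekas}, {\em Robust tangencies of large codimension}, arXiv:1707.05638, 2017.

\bibitem{Berger}
{\sc P.~Berger}, {\em Generic family with robustly infinitely many sinks}, Invent. Math., 205 (2016), pp.~121--172.

\bibitem{BD96}
{\sc C.~Bonatti and L.~J. D\'{\i}az}, {\em Persistent nonhyperbolic transitive diffeomorphisms}, Ann. of Math., 143 (1996), pp.~357--396.

\bibitem{BD12}
{\sc C.~Bonatti and L.~J. D\'{\i}az}, {\em Abundance of $C^1$-robust homoclinic tangencies}, Trans. Amer. Math. Soc., 364 (2012), pp.~5111--5148.

\bibitem{Dav}
{\sc A.~A. Davydov}, {\em Qualitative Theory of Control Systems}, American Mathematical Society, 1994.

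\bibitem{Dav95}
{\sc A.~A. Davydov}, {\em Local controllability of typical dynamical inequalities on surfaces}, Proc. Steklov Inst. Math., 209 (1995), pp.~73--106.

\bibitem{DZ}
{\sc A.~A. Davydov and V.~M. Zakalyukin}, {\em Controllability of non-linear systems: generic singularities and their stability}, Russian Math. Surveys, 67 (2012), pp.~255--280.

\bibitem{DL}
{\sc J.~A. De~Don\'a and J.~L\'evine}, {\em On barriers in state and input constrained nonlinear systems}, SIAM J. Control Optim., 51 (2013), pp.~3208--3234.

\bibitem{EL}
{\sc W.~Esterhuizen and J.~L\'evine}, {\em Barriers in nonlinear control systems with mixed constraints}, arXiv:1508.01708, 2015.

\bibitem{Heymann}
{\sc M.~Heymann}, {\em Comments ``On pole assignment in multi-input controllable linear systems''}, IEEE Trans. Automat. Control, 13 (1968), pp.~748--749.

\bibitem{Hirsch}
{\sc M.~W. Hirsch}, {\em Differential Topology}, Springer, 1976.

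\bibitem{HPS}
{\sc M.~W. Hirsch, C.~C. Pugh, and M.~Shub}, {\em Invariant Manifolds}, vol.~583 of Lecture Notes in Mathematics, Springer, 1977.

\bibitem{Lorenz}
{\sc T.~Lorenz}, {\em Boundary regularity of reachable sets of control systems}, Systems Control Lett., 54 (2005), pp.~919--924.

\bibitem{Milnor}
{\sc J.~Milnor}, {\em On the Betti numbers of real varieties}, Proc. Amer. Math. Soc., 15 (1964), pp.~275--280.

\bibitem{Newhouse}
{\sc S.~E. Newhouse}, {\em The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms}, Publ. Math. IH\'ES, 50 (1979), pp.~101--151.

\bibitem{Rieger}
{\sc J.~Rieger}, {\em Shadowing and the viability kernel algorithm}, Appl. Math. Optim., 60 (2009), pp.~429--441.

\bibitem{Turaev}
{\sc D.~Turaev}, {\em Maps close to identity and universal maps in the Newhouse domain}, Comm. Math. Phys., 335 (2015), pp.~1235--1277.

\bibitem{Whitney}
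{\sc H.~Whitney}, {\em A function not constant on a connected set of critical points}, Duke Math. J., 1 (1935), pp.~514--517.

\end{thebibliography}

\end{document}
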